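# A residual batch greedy algorithm in reduced basis methods: Logarithmic parallel depth and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak greedy algorithm needs $n$ consecutive high-fidelity solves to build a reduced basis of size $n$. Its batch variants compute several snapshots at once, but their convergence theory does not guarantee fewer iterations.

For affine, symmetric, coercive problems with condition number at most $\kappa$, we form the batch from residuals instead of snapshots. The resulting deterministic algorithm reaches uniform accuracy $\varepsilon$ in $\mathcal O(\kappa^2\log(\kappa/\varepsilon))$ rounds of parallel solves, for every parameter set. Its output has dimension at most $2n$ whenever the Kolmogorov $n$-width is below $\varepsilon/4$. For fixed $\kappa$ and algebraically decaying widths, the total number of solves obeys the bound of the classical method up to a constant. A second version uses more solves per round. As $\varepsilon\to0$, its number of rounds comes within any prescribed factor $1+\zeta$ of the conjugate gradient bound for a single linear system.

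In an oracle model that also allows snapshots, we show that this leading term cannot be improved uniformly in the number of parameters. The lower bound covers deterministic algorithms with a fixed batch size, and randomized span algorithms with polynomially many inexact snapshots per round. Throughout, we count only high-fidelity solves.

## 1. Introduction

The reduced basis method approximates the solutions of a parameterized partial differential equation from a low-dimensional space that is built offline. The standard construction is the weak greedy algorithm, which inherits algebraic and subexponential decay rates from the Kolmogorov widths [6, 9]. It is serial: each high-fidelity solve can start only after the previous one has finished.

Reich, Urban and Vorloeper [16] propose to compute $b$ snapshots per iteration and to filter them by a bulk criterion or a Proper Orthogonal Decomposition (POD). They prove that the rates in terms of the basis size are preserved, and they observe substantial speed-ups. For the number of iterations, however, their analysis only guarantees one new basis function per iteration [16, Rem. 2.1(a)]. The values of an error estimator show the size of the errors but not their directions, so a batch may consist of parallel vectors [16, Ex. 3.8]. This leaves open the question that motivates batches: *how many consecutive rounds of solves does the offline phase need?*

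We study this question for symmetric coercive problems with $Q$ affine terms and condition number at most $\kappa$. The usual estimator is the norm of the Riesz representative of the residual, and this vector is available for every parameter without further solves. We show that small widths force all large residuals to have a fixed share of their norm in one common space of small dimension. A convex program finds such a space, and we use it as the batch. Let $n(\varepsilon)$ be the smallest dimension that permits uniform accuracy $\varepsilon$. We obtain the following results.

- A space of accuracy $\varepsilon$ and dimension at most $2n(\varepsilon/4)$ can be built deterministically in $\mathcal O(\kappa^2\log(\kappa/\varepsilon))$ rounds, without snapshots (Theorem 3.3). This count does not depend on the widths, on $Q$ or on the training set. For fixed $\kappa$ and widths of order $n^{-\alpha}$, the $n$ rounds of the greedy algorithm become $\mathcal O(\log n)$ rounds, with the same order of solves in total.
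- For each $\zeta>0$, the number of rounds can be lowered to $(1+\zeta)\,\omega^{-1}\ln(1/\varepsilon)+\mathcal O_{\kappa,\zeta}(1)$, where $\omega=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ is the conjugate gradient rate (Theorem 3.6). The number of solves per round is then linear in $n(\varepsilon/4)$ and polynomial in $Q$, with a degree that depends on $\kappa$ and $\zeta$.
- In an oracle model with sufficiently many parameters, $\omega^{-1}\ln(1/(2\varepsilon))-1$ rounds are necessary even if snapshots are allowed (Theorem 4.1). This holds for deterministic algorithms with a fixed batch size, and for randomized span algorithms with polynomially many inexact snapshots.

The closest earlier results concern low-rank solvers. Truncated Krylov iterations for parametric systems appear in [14], and linear convergence with quasi-optimal ranks is proved in [4, 5]. Enrichment by singular vectors of residuals or gradients is used in [10, 18, 21], and the number of rounds of block pivoting is bounded in [12]. These results control sums or averages of errors. Passing from a mean square to the maximum over $M$ training points can cost a factor $\sqrt M$ in the tolerance.

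In the uniform norm, random training sets make the greedy search cheaper but leave it serial [8]. For analytic dependence on $P$ parameters, random samples attain the a priori rate $\exp(-cn^{1/P})$ [22], which can be much slower than the decay of the widths [3]. We know of no earlier logarithmic bound on the number of rounds in the uniform norm that is independent of the parameter set and has its work governed by the widths.

Several of our tools are borrowed. The bulk criterion and the comparison with a best approximation come from adaptive finite element and wavelet methods [11, 13, 19]. Alternating iteration and coarsening goes back to [7], and the Krylov spaces of our second version are of the kind used in [2]. The semidefinite relaxation of subspace fitting is known from [17, 20]. The lower bound on rounds adapts the resisting oracle for linear equations [15].

This paper is organized as follows. Section 2 introduces the algorithms, and Section 3 contains their error analysis. The lower bounds are proved in Section 4. Appendix A treats convex nonlinear and inf-sup stable problems.

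## 2. Greedy algorithms

Let $X$ be a real Hilbert space, and write $P_V$ for the orthogonal projector onto a subspace $V$. Let $\mathcal P$ be any nonempty set, for example a training set or the whole parameter domain. For $\mu\in\mathcal P$, let $u(\mu)\in X$ solve $a_\mu(u(\mu),v)=f_\mu(v)$ for all $v\in X$, where

$$a_\mu=\sum_{q=1}^{Q}\theta_q(\mu)\,a_q,\qquad f_\mu=\sum_{q=1}^{Q_f}\theta^f_q(\mu)\,f_q \tag{2.1}$$

with bounded bilinear forms $a_q$ and bounded linear forms $f_q$. We assume that $a_\mu$ is symmetric and that, for a known $\kappa>1$,

$$\|v\|^2\le \|v\|_\mu^2:=a_\mu(v,v)\le\kappa\|v\|^2\qquad\text{for all }v\in X,\ \mu\in\mathcal P. \tag{2.2}$$

We also assume that $\mathcal F:=\{u(\mu):\mu\in\mathcal P\}$ is a compact subset of the unit ball, and that $0<\varepsilon\le\frac12$. After scaling, the thermal block of [16] fits this setting with $\kappa=10$, for any number of blocks.

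Define $B_q$ and $g_q$ by $\langle B_qv,w\rangle=a_q(v,w)$ and $\langle g_q,w\rangle=f_q(w)$, and define $B_\mu$ and $g_\mu$ likewise. Then $B_\mu u(\mu)=g_\mu$ and $I\le B_\mu\le\kappa I$. There are two kinds of high-fidelity solves. A *Riesz solve* computes one vector $g_q$ or $B_qv$. A *full solve* computes one vector $B_\mu^{-1}v$, for instance a snapshot. A *round* is a collection of solves whose inputs are all known at its start.

### 2.1. The Kolmogorov $n$-width

Set $\operatorname{dist}(\mathcal F,E):=\sup_{f\in\mathcal F}\|f-P_Ef\|$ and $d_n(\mathcal F):=\inf_{\dim E\le n}\operatorname{dist}(\mathcal F,E)$. We work with the inverse function of the widths and its dyadic sum,

$$n(\tau):=\min\{\dim E:\operatorname{dist}(\mathcal F,E)\le\tau\},\qquad N(\tau):=\sum_{i\ge0}n(2^i\tau).$$

Both are finite and nonincreasing in $\tau>0$. We have $n(\tau)=0$ for $\tau\ge1$, and $n(\tau)\le m$ whenever $d_m(\mathcal F)<\tau$.

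### 2.2. The classical weak greedy algorithm

For a finite-dimensional space $V$, let $u_V(\mu)\in V$ be the Galerkin approximation. By (2.1), its residual satisfies

$$r_V(\mu):=g_\mu-B_\mu u_V(\mu)\in G+\sum_{q=1}^QB_qV,\qquad G:=\operatorname{span}\{g_1,\dots,g_{Q_f}\}. \tag{2.3}$$

Hence $Q_f+Q\dim V$ Riesz solves provide the residuals for all parameters.

The weak greedy algorithm repeatedly adds the snapshot at a maximizer of $\|r_V(\mu)\|$. For a basis of size $n$ it uses $n$ consecutive full solves and $Q_f+Qn$ Riesz solves. It therefore needs at least $n(\varepsilon)$ rounds to reach accuracy $\varepsilon$.

### 2.3. A minimax POD

A POD may neglect a small set of parameters. We replace it by a procedure that imposes a requirement on every vector.

Let $\mathcal Z\subset X$ span a finite-dimensional space $Y$. Let $h:\mathcal Z\to\mathbb R$ satisfy $h(z)\le\|z\|^2$, and let $0<t<1$. Choose a self-adjoint operator $H$ on $Y$ that solves

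$$\text{minimize }\operatorname{tr}H\quad\text{subject to}\quad 0\le H\le I,\quad\langle Hz,z\rangle\ge h(z)\ \text{ for all }z\in\mathcal Z. \tag{2.4}$$

The feasible set is compact and contains $I$, so a minimizer exists. We denote by $\operatorname{MPOD}(\mathcal Z,h,t)$ the span of the eigenvectors of $H$ with eigenvalues at least $t$.

**Lemma 2.1.** *The space $W=\operatorname{MPOD}(\mathcal Z,h,t)$ has the following properties.*

*(i) $(1-t)\|P_Wz\|^2\ge h(z)-t\|z\|^2$ for all $z\in\mathcal Z$.*

*(ii) If a finite-dimensional space $E\subset X$ satisfies $\|P_Ez\|^2\ge h(z)$ for all $z\in\mathcal Z$, then $\dim W\le t^{-1}\dim E$.*

*Proof.* Comparing eigenvalues gives $H\le tI+(1-t)P_W$, which proves (i). In (ii), the restriction of $P_YP_E$ to $Y$ is feasible for (2.4) and has trace at most $\dim E$. Thus $t\dim W\le\operatorname{tr}H\le\dim E$. ∎

A first use is the compression of a reduced model. For a family $v(\mu)$ in a finite-dimensional space, set

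$$\operatorname{COMPRESS}(v,\tau):=\operatorname{MPOD}\big(\{v(\mu):\mu\in\mathcal P\},\ \|\cdot\|^2-4\tau^2,\ \tfrac12\big).$$

**Lemma 2.2.** *Suppose that $\|u(\mu)-v(\mu)\|\le\tau$ for all $\mu$, and let $W=\operatorname{COMPRESS}(v,\tau)$. Then $\dim W\le2n(\tau)$ and $\|u(\mu)-P_Wv(\mu)\|\le4\tau$ for all $\mu$.*

*Proof.* Choose $E$ with $\dim E=n(\tau)$ and $\operatorname{dist}(\mathcal F,E)\le\tau$. Each $v(\mu)$ is within $2\tau$ of $E$, so Lemma 2.1(ii) bounds the dimension. Lemma 2.1(i) gives $\|v(\mu)-P_Wv(\mu)\|^2\le8\tau^2$, and $1+\sqrt8<4$. ∎

### 2.4. A residual batch greedy algorithm with bulk criterion

The second use of the minimax POD is to select a batch that captures a bulk of every large residual.

**Algorithm 1** (Residual batch greedy algorithm with bulk criterion). Set $V_0:=\{0\}$ and compute all $g_q$ in parallel. For $\ell=0,1,2,\dots$:

1. Set $\eta_\ell:=\sup_{\mu}\|r_{V_\ell}(\mu)\|$.
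2. If $\eta_\ell\le\varepsilon/4$, set $L:=\ell$ and return $V:=\operatorname{COMPRESS}(u_{V_L},\varepsilon/4)$.
3. Let $\mathcal Z_\ell$ be the set of all residuals $r_{V_\ell}(\mu)$ of norm at least $\eta_\ell/(2\sqrt\kappa)$.
4. Choose the batch $W_\ell:=\operatorname{MPOD}\big(\mathcal Z_\ell,\ \frac1{2\kappa}\|\cdot\|^2,\ \frac1{4\kappa}\big)$ and set $V_{\ell+1}:=V_\ell+W_\ell$.
5. Compute $B_qw$ in parallel for all $q$ and all $w$ in a basis of $W_\ell$.

**Remark 2.3.**

(a) The algorithm uses $L+1$ rounds, $Q_f+Q\dim V_L$ Riesz solves and no full solve. Since $V\subset V_L$, the online error estimator for $V$ needs no further solves.

(b) Neither a batch size nor information on the widths is required as input.

(c) By (2.3), lines 1–4 can be carried out in coordinates, in dimension at most $Q_f+(Q+1)\dim V_\ell$. For a training set of size $M$, they consist of $M$ independent reduced solves and one semidefinite program with at most $M$ linear constraints. For infinite $\mathcal P$ the program is semi-infinite, and we make no claim about its cost. ⋄

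### 2.5. A version with look-ahead

Algorithm 1 selects directions after every round. Postponing the selection for $p$ rounds permits Chebyshev acceleration. Set

$$\varrho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\omega:=\ln\frac1\varrho\ge\frac2{\sqrt\kappa}.$$

The Chebyshev polynomial $\chi$ of degree $p$ for $[1,\kappa]$, normalized by $\chi(0)=1$, satisfies $|\chi|\le2\varrho^p$ on this interval. Write $\chi(x)=1-x\psi(x)$, where $\psi$ has degree $p-1$.

**Algorithm 2** (Residual batch algorithm with look-ahead). Fix $p$ with $8\varrho^p<1$. Set $V_0:=\{0\}$, $v_0:=0$ and $\delta_0:=1$, and compute all $g_q$ in parallel. For $\ell=0,1,2,\dots$:

1. Set $K_0:=V_\ell+G$. For $i=0,\dots,p-1$, compute $K_{i+1}:=K_i+\sum_qB_qK_i$ in one round.
2. Set $\tilde v(\mu):=v_\ell(\mu)+\psi(B_\mu)\big(g_\mu-B_\mu v_\ell(\mu)\big)$.
3. Set $\delta_{\ell+1}:=\max\{8\varrho^p\delta_\ell,\varepsilon\}$.
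4. Set $V_{\ell+1}:=\operatorname{COMPRESS}(\tilde v,\delta_{\ell+1}/4)$ and $v_{\ell+1}(\mu):=P_{V_{\ell+1}}\tilde v(\mu)$.
5. If $\delta_{\ell+1}=\varepsilon$, return $V:=V_{\ell+1}$.

After line 1, every $B_q$ is known on $K_{p-1}$. Hence $\tilde v(\mu)$ lies in $K_p$, and line 2 needs no further solves.

## 3. Error analysis

### 3.1. Bulk criterion version

Fix a finite-dimensional space $V$ and a parameter $\mu$. Write $e:=u(\mu)-u_V(\mu)$, $r:=r_V(\mu)$ and $D_V(\mu):=\|e\|_\mu$. We use four properties:

- **(P1)** $r\perp V$.
- **(P2)** $\|e\|\le D_V(\mu)\le\|r\|\le\sqrt\kappa\,D_V(\mu)$, and $D_{\{0\}}(\mu)\le\sqrt\kappa$.
- **(P3)** $2\langle r,e\rangle\ge D_V(\mu)^2+\|e\|^2$.
- **(P4)** $D_{V+W}(\mu)^2\le D_V(\mu)^2-\kappa^{-1}\|P_Wr\|^2$ for every finite-dimensional space $W$.

Property (P1) is Galerkin orthogonality. Since $r=B_\mu e$, (P2) follows from $I\le B_\mu\le B_\mu^2\le\kappa B_\mu$ and $\|u(\mu)\|\le1$. Property (P3) follows from $\langle r,e\rangle=D_V(\mu)^2$. For (P4), put $w:=P_Wr$. The Galerkin approximation minimizes the energy error, so

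$$D_{V+W}(\mu)^2\le\|e-w/\kappa\|_\mu^2=D_V(\mu)^2-\tfrac2\kappa\|w\|^2+\tfrac1{\kappa^2}\|w\|_\mu^2\le D_V(\mu)^2-\tfrac1\kappa\|w\|^2 .$$

The residuals can span a space of dimension about $Q\dim V$, so adding all of them in every iteration could cause exponential growth. The next lemma shows that a bulk of each large residual lies in a common space whose dimension does not involve $Q$, $V$ or the size of $\mathcal P$.

**Lemma 3.1.** *For every finite-dimensional $V$ and every $\tau>0$, there is a space $E'$ with $\dim E'\le n(\tau)$ such that*

$$\|P_{E'}r_V(\mu)\|^2\ge\frac1{2\kappa}\|r_V(\mu)\|^2\qquad\text{for all }\mu\text{ with }\|r_V(\mu)\|\ge4\kappa\tau .$$

*Proof.* Choose $E$ with $\dim E=n(\tau)$ and $\operatorname{dist}(\mathcal F,E)\le\tau$, and set $E':=(I-P_V)E$. Fix $\mu$. The vector $e_\perp:=(I-P_V)e=(I-P_V)u(\mu)$ satisfies $\|e_\perp\|\le\|e\|$ and $\|e_\perp-P_{E'}e_\perp\|\le\tau$. By (P1),

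$$\langle r,e\rangle=\langle P_{E'}r,e_\perp\rangle+\langle r,e_\perp-P_{E'}e_\perp\rangle\le\tfrac12\|P_{E'}r\|^2+\tfrac12\|e\|^2+\tau\|r\| .$$

Together with (P3) and (P2), this gives

$$\|P_{E'}r\|^2\ge D_V(\mu)^2-2\tau\|r\|\ge\kappa^{-1}\|r\|^2-2\tau\|r\| .$$

If $\|r\|\ge4\kappa\tau$, the right-hand side is at least $\|r\|^2/(2\kappa)$. ∎

The space $E'$ is unknown, and the algorithm need not recover it. By (P4), any space that captures a bulk of the residuals reduces the errors. The existence of $E'$ serves only to bound the optimal value of (2.4).

**Lemma 3.2.** *For Algorithm 1, set $\sigma_\ell:=\sup_\mu D_{V_\ell}(\mu)$. In every iteration in which the algorithm does not stop,*

*(i) $\dim W_\ell\le4\kappa\,n\big(\eta_\ell/(8\kappa^{3/2})\big)$;*

*(ii) $\sigma_{\ell+1}\le2^{-1/(6\kappa^2)}\sigma_\ell$.*

*Proof.* (i) With $\tau:=\eta_\ell/(8\kappa^{3/2})$, every element of $\mathcal Z_\ell$ has norm at least $4\kappa\tau$. Apply Lemma 3.1 and Lemma 2.1(ii).

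(ii) By (P2),

$$\sigma_\ell\le\eta_\ell\le\sqrt\kappa\,\sigma_\ell. \tag{3.1}$$

Let $r=r_{V_\ell}(\mu)$. If $r\in\mathcal Z_\ell$, then Lemma 2.1(i) gives $\|P_{W_\ell}r\|^2\ge\|r\|^2/(4\kappa)$. By (P4) and (P2),

$$D_{V_{\ell+1}}(\mu)^2\le\Big(1-\frac1{4\kappa^2}\Big)D_{V_\ell}(\mu)^2 .$$

If $r\notin\mathcal Z_\ell$, then $D_{V_{\ell+1}}(\mu)\le D_{V_\ell}(\mu)\le\|r\|<\eta_\ell/(2\sqrt\kappa)\le\sigma_\ell/2$. Hence $\sigma_{\ell+1}^2\le(1-\frac1{4\kappa^2})\sigma_\ell^2$. The claim follows from $1-x\le\exp(-x)$ and $\frac{\ln2}6<\frac18$. ∎

**Theorem 3.3.** *Under the assumptions of Section 2, Algorithm 1 stops with*

$$L\le\big\lceil6\kappa^2\log_2(4\kappa/\varepsilon)\big\rceil,\qquad\dim V_L\le28\,\kappa^3\,N\Big(\frac{\varepsilon}{32\kappa^2}\Big).$$

*It uses $L+1$ rounds and $Q_f+Q\dim V_L$ Riesz solves. Its output satisfies*

$$\operatorname{dist}(\mathcal F,V)\le\varepsilon,\qquad\dim V\le2n(\varepsilon/4). \tag{3.2}$$

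*Proof.* We have $\sigma_0\le\sqrt\kappa$. Lemma 3.2(ii) and (3.1) give $\eta_\ell\le\kappa\,2^{-\ell/(6\kappa^2)}$, which proves the bound on $L$.

Let $\ell<L$ and $j:=L-1-\ell$. Since $\eta_{L-1}>\varepsilon/4$, the same two estimates give

$$\eta_\ell\ge\sigma_\ell\ge2^{j/(6\kappa^2)}\sigma_{L-1}\ge2^{j/(6\kappa^2)}\frac{\varepsilon}{4\sqrt\kappa}.$$

By Lemma 3.2(i), $\dim W_\ell\le4\kappa\,n\big(2^i\varepsilon/(32\kappa^2)\big)$ with $i:=\lfloor j/(6\kappa^2)\rfloor$. Each value of $i$ occurs at most $\lceil6\kappa^2\rceil\le7\kappa^2$ times. Summing over $\ell$ bounds $\dim V_L$.

The solves were counted in Remark 2.3. Finally, $\|u(\mu)-u_{V_L}(\mu)\|\le\eta_L\le\varepsilon/4$ by (P2), so (3.2) follows from Lemma 2.2. ∎

We record the consequences for the usual decay classes.

**Corollary 3.4.** *In the following bounds for Algorithm 1, $C$ depends only on $\kappa$, $\alpha$, $C_0$ and $c_0$.*

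*(i) If $d_n(\mathcal F)\le C_0n^{-\alpha}$ for $n\ge1$, then $\dim V\le C\varepsilon^{-1/\alpha}$, and at most $Q_f+CQ\varepsilon^{-1/\alpha}$ Riesz solves are used. On $b$ processors they can be scheduled in at most*

$$\frac{Q_f+CQ\,\varepsilon^{-1/\alpha}}{b}+C\ln\frac1\varepsilon$$

*steps, each consisting of at most one solve per processor.*

*(ii) If $d_n(\mathcal F)\le C_0\exp(-c_0n^\alpha)$ for $n\ge1$, then $\dim V\le C(\ln\frac1\varepsilon)^{1/\alpha}$, and at most $Q_f+CQ(\ln\frac1\varepsilon)^{1+1/\alpha}$ Riesz solves are used.*

*Proof.* In (i), $n(\tau)\le(1+C_0^{1/\alpha})\tau^{-1/\alpha}$ for all $\tau>0$, so $N(\tau)\le C\tau^{-1/\alpha}$. A round with $s$ solves takes $\lceil s/b\rceil\le s/b+1$ steps. In (ii), $n(\tau)\le C(\ln\frac2\tau)^{1/\alpha}$ for $\tau<1$, and $N(\tau)$ has at most $\lceil\log_2(1/\tau)\rceil$ nonzero terms. Now apply Theorem 3.3. ∎

**Remark 3.5.** For a finite training set, line 4 of Algorithm 1 can be replaced by ordinary PODs with multiplicative weights [1]. Normalize the $M$ elements of $\mathcal Z_\ell$, and set $\vartheta:=1/(2\kappa)$ and $\pi_1\equiv1$. Let $U_i$ be a POD space of smallest dimension for the weights $\pi_i$ such that $\sum_z\pi_i(z)\|P_{U_i}z\|^2\ge\vartheta\sum_z\pi_i(z)$. Then update

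$$\pi_{i+1}(z):=\pi_i(z)\big(1-\tfrac12\|P_{U_i}z\|^2\big).$$

By optimality of the POD, $\dim U_i\le\dim E'$ for the space $E'$ used in Lemma 3.2(i). After $m>4\vartheta^{-1}\ln M$ steps, put $H:=\frac1m\sum_iP_{U_i}$. Since $1-x/2\ge2^{-x}$ on $[0,1]$,

$$2^{-m\langle Hz,z\rangle}\le\pi_{m+1}(z)\le M\exp(-m\vartheta/2)\le\exp(-m\vartheta/4).$$

Thus $\langle Hz,z\rangle\ge\vartheta/3$ for every $z$, while $0\le H\le I$ and $\operatorname{tr}H\le\dim E'$. Keep the eigenvectors with eigenvalues at least $\vartheta/6$. The proofs above then give Theorem 3.3 with $18$ and $228$ in place of $6$ and $28$. These PODs require no high-fidelity solves. ⋄

### 3.2. Look-ahead version

**Theorem 3.6.** *Let $\zeta>0$ and $p:=\lceil(1+1/\zeta)\,\omega^{-1}\ln8\rceil$. Under the assumptions of Section 2, the output of Algorithm 2 satisfies (3.2). The algorithm uses no full solves and at most*

$$(1+\zeta)\,\frac{\ln(1/\varepsilon)}{\omega}+p+1$$

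*rounds. Each round has at most $(Q+1)^p\big(2n(\varepsilon/4)+Q_f\big)$ Riesz solves.*

*Proof.* We show by induction that $\|u(\mu)-v_\ell(\mu)\|\le\delta_\ell$ for all $\mu$ and that $\dim V_\ell\le2n(\varepsilon/4)$. Both hold for $\ell=0$. Since $B_\mu$ is self-adjoint with spectrum in $[1,\kappa]$,

$$\|u(\mu)-\tilde v(\mu)\|=\|\chi(B_\mu)(u(\mu)-v_\ell(\mu))\|\le2\varrho^p\delta_\ell\le\delta_{\ell+1}/4 .$$

Lemma 2.2 and $\delta_{\ell+1}\ge\varepsilon$ complete the induction, which also proves (3.2).

The round that computes $K_{i+1}$ needs at most $Q\dim K_i$ solves. We have $\dim K_i\le(Q+1)^i(2n(\varepsilon/4)+Q_f)$ and $i\le p-1$, which gives the bound per round.

The choice of $p$ implies $p\omega-\ln8\ge p\omega/(1+\zeta)$. The algorithm stops after $\lceil\ln(1/\varepsilon)/(p\omega-\ln8)\rceil$ iterations of $p$ rounds each. Adding the initial round proves the claim. ∎

## 4. Lower bounds

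Both algorithms avoid full solves. A full solve gives the exact solution for one parameter in a single round, so one might expect full solves to reduce the number of rounds further. We show that in the worst case they do not.

### 4.1. The oracle model

An algorithm is given $X$, $\kappa$, $\mathcal P$, the coefficient functions and the vectors $g_q$. It accesses the forms $a_q$ only through Riesz solves, full solves and finitely many values $a_q(v,w)$. The latter are free of charge. It returns a finite-dimensional space $V$, with no restriction on the dimension.

We enlarge the notion of a round in favor of the algorithm. A round now consists of any finite number of parallel Riesz solves, followed by at most $b$ parallel full solves that may use their results.

A *span algorithm* is one whose input vectors and output lie in the span of the $g_q$ and of the vectors returned earlier. The classical greedy algorithm, both algorithms of [16], and Algorithms 1 and 2 are span algorithms.

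### 4.2. Model problem

Let $X=\ell_2$ and $T,S\in\mathbb N$. Set $\nu:=\lceil\sqrt\kappa\rceil$ and $k:=T+\nu$. Split $\mu\in\mathcal P:=[-1,1]^{kS}$ into blocks $\mu^{(1)},\dots,\mu^{(k)}\in[-1,1]^S$.

An instance is specified by orthonormal vectors $e_0,\dots,e_k\in X$ and by vectors $s_1,\dots,s_k\in\mathbb R^S$ with $\|s_j\|_{\ell_1}=1$. With $c:=(\kappa-1)/4$, define

$$B_\mu v:=\frac{\kappa+1}2\,v-c\sum_{j=1}^k\xi_j(\mu)\big(\langle v,e_{j-1}\rangle e_j+\langle v,e_j\rangle e_{j-1}\big),\qquad\xi_j(\mu):=s_j\cdot\mu^{(j)}. \tag{4.1}$$

We call the $j$-th summand *link $j$*. The operator is affine in $\mu$, with $Q=kS+1$ terms. Since $|\xi_j|\le1$, the sum defines a self-adjoint operator of norm at most $2$, so (2.2) holds.

For $j=-1,\dots,k+1$, set $x_j:=\sqrt{1-\varrho^2}\,(\varrho^j-\varrho^{2k+2-j})$. We take the right-hand side $g:=c\,x_{-1}e_0$. Choose $\mu^*\in\mathcal P$ with $\xi_j(\mu^*)=1$ for all $j$. From $\frac{\kappa+1}2=c(\varrho+\varrho^{-1})$ and $x_{k+1}=0$ we obtain

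$$u(\mu^*)=\sum_{j=0}^kx_je_j,\qquad\|u(\mu^*)\|\le1 .$$

The Neumann series for $B_\mu^{-1}$ shows that $|\langle u(\mu),e_j\rangle|\le x_j$ for all $\mu$. Hence $\mathcal F$ lies in the unit ball of $\operatorname{span}\{e_0,\dots,e_k\}$, and $d_{k+1}(\mathcal F)=0$.

We need two observations. First, if $V\perp e_{T+1},\dots,e_k$, then the triangle inequality and $\varrho^\nu\le\exp(-2)$ give

$$\operatorname{dist}(\mathcal F,V)\ge\Big(\sum_{j=T+1}^kx_j^2\Big)^{1/2}\ge\varrho^{T+1}(1-\varrho^{\nu+1})\sqrt{1-\varrho^{2\nu}}\ge\tfrac12\varrho^{T+1}. \tag{4.2}$$

Second, for $\ell<k$, let $B_\mu^{[\ell]}$ be the operator (4.1) with links $1,\dots,\ell$ only. Suppose that $v\perp e_{\ell+1},\dots,e_k$, and set $y:=(B_\mu^{[\ell]})^{-1}v$. Then $y\in\operatorname{span}\{v,e_0,\dots,e_\ell\}$, and therefore $B_\mu y-v=-c\,\xi_{\ell+1}(\mu)\langle y,e_\ell\rangle e_{\ell+1}$. It follows that

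$$\|y-B_\mu^{-1}v\|\le c\,|\xi_{\ell+1}(\mu)|\,\|y\|. \tag{4.3}$$

### 4.3. The number of rounds

**Theorem 4.1.** *Consider an algorithm in the model of Section 4.1 with $T$ rounds and at most $b\ge1$ full solves per round. Assume one of the following.*

*(i) The algorithm is deterministic, all solves are exact, and $S>b$.*

*(ii) The algorithm is a randomized span algorithm, Riesz solves are exact, full solves may have a relative error up to $\delta\in(0,1]$, and $S\ge2\kappa^2\delta^{-2}\ln(4bT)$.*

*Then there is an instance of (4.1) on which the output satisfies*

$$\operatorname{dist}(\mathcal F,V)\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{T+1}.$$

*In case (ii), this holds with probability at least $\frac12$ for a suitable choice of the solver errors.*

*Proof.* (i) We construct the instance while the algorithm runs. Fix $e_0$ and $s_1$ arbitrarily. Each later $e_j$ will be chosen orthogonal to its predecessors and to all vectors submitted up to the moment of its choice. A value $a_q(v,w)$ therefore involves only links $j$ for which $e_j$ has already been chosen.

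At the start of round $\ell$, the vectors $e_0,\dots,e_{\ell-1}$ and $s_1,\dots,s_\ell$ are fixed. Once the inputs of the Riesz solves have been submitted, choose $e_\ell$. These inputs are orthogonal to $e_\ell,\dots,e_k$, so every link $j>\ell$ vanishes on them. The answers are thus determined by the data fixed so far.

Next, the algorithm submits at most $b$ pairs $(\mu,v)$ for full solves. Since $b<S$, we can choose $s_{\ell+1}$ orthogonal to all the submitted blocks $\mu^{(\ell+1)}$. Then $\xi_{\ell+1}(\mu)=0$ for these parameters. By (4.3), the exact answers are $(B_\mu^{[\ell]})^{-1}v$, which are again determined by the fixed data.

After round $T$, choose $e_{T+1},\dots,e_k$ orthogonal also to the output $V$, and choose the remaining $s_j$ arbitrarily. All answers are correct for this instance, so the algorithm returns $V$ on it. Now (4.2) applies.

(ii) Fix $e_0,\dots,e_k$, and draw the $s_j$ independently and uniformly from $\{\pm1/S\}^S$. Call round $\ell$ *good* if $|\xi_{\ell+1}(\mu)|\le\delta/\kappa$ for all its full solves. As long as all rounds are good, let the solver return $y=(B_\mu^{[\ell]})^{-1}v$ in round $\ell$. From the first round that is not good, it answers exactly.

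Suppose that rounds $1,\dots,\ell-1$ are good. By induction and the span property, the inputs of the Riesz solves in round $\ell$ lie in $\operatorname{span}\{e_0,\dots,e_{\ell-1}\}$. Their answers, and hence the inputs of the full solves, lie in $\operatorname{span}\{e_0,\dots,e_\ell\}$. If round $\ell$ is also good, the returned vectors $y$ lie in the same space. They are admissible, since (4.3) gives $\|y-B_\mu^{-1}v\|\le\frac\delta4\|y\|$ and hence $\|y-B_\mu^{-1}v\|\le\delta\|B_\mu^{-1}v\|$.

The event that rounds $1,\dots,\ell-1$ are good depends only on $s_1,\dots,s_\ell$ and on the internal randomness of the algorithm. On this event, the same is true of the parameters submitted in round $\ell$. Conditionally on these data, Hoeffding's inequality gives for each submitted $\mu$

$$\mathbb P\big(|\xi_{\ell+1}(\mu)|>\delta/\kappa\big)\le2\exp\Big(-\frac{S\delta^2}{2\kappa^2}\Big)\le\frac1{2bT}.$$

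So all $T$ rounds are good with probability at least $\frac12$. By averaging, this remains true for some fixed $s_1,\dots,s_k$. When all rounds are good, $V\subset\operatorname{span}\{e_0,\dots,e_T\}$, and (4.2) applies. ∎

**Remark 4.2.** For large $S$, condition (i) covers every batch size that is independent of $Q$. Condition (ii) covers every batch size that is polynomial in $Q$, for any fixed $\delta>0$. Suppose that an algorithm of either kind reaches accuracy $\varepsilon$ on all problems of Section 2 within $T$ rounds, with probability greater than $\frac12$ in case (ii). Then

$$T\ge\omega^{-1}\ln\frac1{2\varepsilon}-1 .$$

Algorithm 2 belongs to both classes. By Theorem 3.6, the optimal worst-case number of rounds in either class is therefore $(1+o(1))\,\omega^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$ with $\kappa$ fixed. ⋄

### 4.4. The number of Riesz solves

In Corollary 3.4(ii), the bound on the number of solves has one more logarithmic factor than the bound on the dimension. For span algorithms without full solves, this factor is unavoidable.

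**Theorem 4.3.** *Let $1\ge\beta_1\ge\dots\ge\beta_m>0$. There is a problem as in Section 2 with $Q=1$, $Q_f=m$, $d_n(\mathcal F)\le\beta_{n+1}$ for $n<m$, and $d_m(\mathcal F)=0$, which has the following property. If a span algorithm without full solves reaches accuracy $\varepsilon$ using $t$ Riesz solves besides those for the $g_q$, then*

$$m+t\ge\frac1\omega\sum_{i=1}^m\ln\frac{\beta_i}\varepsilon .$$

*Proof.* Let $U$ be the forward shift on $X=\ell_2(\mathbb N_0;\mathbb R^m)$, and let $g_1,\dots,g_m$ be an orthonormal basis of $G=\ker U^*$. Set $B:=\frac{\kappa+1}2I-c(U+U^*)$ and $z_i:=\sum_{j\ge0}\varrho^jU^jg_i$. Then $U^*z_i=\varrho z_i$ and $Bz_i=(c/\varrho)g_i$. Take $\mathcal P=\{1,\dots,m\}$, and scale the right-hand sides so that $u(i)=\beta_i\sqrt{1-\varrho^2}\,z_i$. Since $\|u(i)\|=\beta_i$, the widths are as stated.

Let $Z_t$ be the span of the first $t$ inputs, and put $Y_t:=G\oplus UZ_t$, so that $U^*Y_t=Z_t$. We claim that $Y_t$ contains $Z_t$ and the first $t$ answers. Indeed, if this holds for $t$, then the next input $v$ lies in $Y_t$, and $v$, $Uv$ and $U^*v$ all lie in $Y_{t+1}$.

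The space $\Gamma_t:=Y_t\ominus Z_t$ has dimension $m$. Let $\Phi_t$ be the matrix whose $i$-th column holds the coordinates of $P_{\Gamma_t}z_i$ in an orthonormal basis of $\Gamma_t$. Then $|\det\Phi_0|=1$. A solve either leaves $Z_t$ unchanged or extends it by a unit vector $v\in\Gamma_t$. In the second case, $\Gamma_{t+1}$ arises from $\Gamma_t$ by replacing the basis vector $v$ with $Uv$. Since $\langle z_i,Uv\rangle=\varrho\langle z_i,v\rangle$, one row of the matrix is multiplied by $\varrho$. Hadamard's inequality now gives

$$\prod_{i=1}^m\|P_{\Gamma_t}z_i\|\ge|\det\Phi_t|\ge\varrho^t .$$

For $j\ge1$ we have $(U^*)^jY_t\subset Z_t\perp\Gamma_t$. Hence the spaces $U^j\Gamma_t$, $j\ge1$, are orthogonal to $Y_t$ and to each other. It follows that

$$\|u(i)-P_{Y_t}u(i)\|^2\ge\beta_i^2(1-\varrho^2)\sum_{j\ge1}\varrho^{2j}\|P_{\Gamma_t}z_i\|^2=\beta_i^2\varrho^2\|P_{\Gamma_t}z_i\|^2 .$$

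The output lies in $Y_t$. Taking the product over $i$ yields $\varepsilon^m\ge\varrho^{m+t}\prod_i\beta_i$, which is the claim. ∎

For $\beta_i=\exp(-i^\alpha)$ and $m=\lfloor(\ln\frac1\varepsilon)^{1/\alpha}\rfloor$, the lower bound has order $(\ln\frac1\varepsilon)^{1+1/\alpha}$ as $\varepsilon\to0$. This matches Corollary 3.4(ii).

### 4.5. Discussion

For affine symmetric coercive problems, the number of consecutive solves in the offline phase can be bounded in terms of the accuracy and the condition number alone. For fixed $\kappa$, Algorithm 1 attains the optimal order in $\varepsilon$ within the classes of Theorem 4.1. Algorithm 2 also approaches the optimal constant.

We do not know whether $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds are possible with work that is polynomial in both $\kappa$ and $Q$. The lower bounds concern abstract problems, with many parameters in Theorem 4.1, and do not exclude faster methods for a particular equation. Our constants are too large to predict a gain on the small examples of [16], and we have not tested the algorithms numerically.

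## Appendix A. Convex nonlinear and inf-sup stable problems

The proof of Theorem 3.3 uses linearity only through (P1)–(P4) and the finite-dimensional representation (2.3).

**Corollary A.1.** *Let $\mathcal P$ be finite, and let $J_\mu:X\to\mathbb R$ be differentiable with*

$$\tfrac12\|w\|^2\le J_\mu(v+w)-J_\mu(v)-\langle\nabla J_\mu(v),w\rangle\le\tfrac\kappa2\|w\|^2\qquad\text{for all }v,w\in X. \tag{A.1}$$

*Let $u(\mu)$ and $u_V(\mu)$ be the minimizers over $X$ and $V$, assume $\|u(\mu)\|\le1$, and set $r_V(\mu):=-\nabla J_\mu(u_V(\mu))$. Run Algorithm 1 with its Riesz solves replaced by the parallel evaluation of these gradients. Then the bounds of Theorem 3.3 on $L$ and $\dim V_L$ hold, and so does (3.2).*

*Proof.* Set $D_V(\mu)^2:=2\big(J_\mu(u_V(\mu))-J_\mu(u(\mu))\big)$. Property (P1) is the optimality condition on $V$. The lower bound in (A.1) with $v=u_V(\mu)$ and $w=e$ gives (P3). The upper bound with the same $v$ and $w=P_Wr/\kappa$ gives (P4).

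It remains to check (P2). Taking $v=u(\mu)$ in (A.1) gives $\|e\|\le D_V(\mu)\le\sqrt\kappa\|e\|$. Property (P3) gives $D_V(\mu)^2\le2\langle r,e\rangle-\|e\|^2\le\|r\|^2$. Property (P4) with $W=\operatorname{span}\{r\}$ gives $\|r\|^2\le\kappa D_V(\mu)^2$. The proofs of Section 3.1 now apply unchanged. ∎

Without affine structure, a round may require one Riesz solve for each training parameter.

Finally, consider a well-posed affine problem with a Hilbert test space $\widetilde X$. Suppose that the associated operators $B_\mu:X\to\widetilde X$ satisfy $\|v\|^2\le\|B_\mu v\|^2\le\kappa\|v\|^2$. The normal equations $B_\mu^*B_\mu u(\mu)=B_\mu^*g_\mu$ have the same solutions and satisfy (2.1)–(2.2) with $Q^2$ and $QQ_f$ terms. Each of their Riesz solves consists of two consecutive Riesz solves for the original problem. Theorems 3.3 and 3.6 therefore apply with $Q^2$ and $QQ_f$ in place of $Q$ and $Q_f$, and with the numbers of rounds and solves doubled.

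## References

[1] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* 8 (2012), 121–164.

[2] A. Autio, A. Hannukainen. Compound Krylov subspace methods for parametric linear systems. Preprint (2021).

[3] M. Bachmayr, A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.* 86 (2017), 701–724.

[4] M. Bachmayr, A. Cohen, W. Dahmen. Parametric PDEs: sparse or low-rank approximations? *IMA J. Numer. Anal.* 38 (2018), 1661–1708.

[5] M. Bachmayr, R. Schneider. Iterative methods based on soft thresholding of hierarchical tensors. *Found. Comput. Math.* 17 (2017), 1037–1083.

[6] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43 (2011), 1457–1472.

[7] A. Cohen, W. Dahmen, R. DeVore. Adaptive wavelet methods II: beyond the elliptic case. *Found. Comput. Math.* 2 (2002), 203–245.

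[8] A. Cohen, W. Dahmen, R. DeVore, J. Nichols. Reduced basis greedy selection using random training sets. *ESAIM: Math. Model. Numer. Anal.* 54 (2020), 1509–1524.

[9] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37 (2013), 455–466.

[10] S. Dolgov, D. Savostyanov. Alternating minimal energy methods for linear systems in higher dimensions. *SIAM J. Sci. Comput.* 36 (2014), A2248–A2271.

[11] W. Dörfler. A convergent adaptive algorithm for Poisson's equation. *SIAM J. Numer. Anal.* 33 (1996), 1106–1124.

[12] E. Epperly, J. Tropp, R. Webber. Embrace rejection: kernel matrix approximation by accelerated randomly pivoted Cholesky. *SIAM J. Matrix Anal. Appl.* (2025).

[13] T. Gantumur, H. Harbrecht, R. Stevenson. An optimal adaptive wavelet method without coarsening of the iterands. *Math. Comp.* 76 (2007), 615–629.

[14] D. Kressner, C. Tobler. Low-rank tensor Krylov subspace methods for parametrized linear systems. *SIAM J. Matrix Anal. Appl.* 32 (2011), 1288–1316.

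[15] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992), 153–175.

[16] N. Reich, K. Urban, J. Vorloeper. A parallel batch greedy algorithm in reduced basis methods: Convergence rates and numerical results. arXiv preprint (2024).

[17] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala. The price of fair PCA: one extra dimension. *NeurIPS* (2018).

[18] S. Shalev-Shwartz, A. Gonen, O. Shamir. Large-scale convex minimization with a low-rank constraint. *ICML* (2011).

[19] R. Stevenson. Optimality of a standard adaptive finite element method. *Found. Comput. Math.* 7 (2007), 245–269.

[20] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.* 36 (2007), 1764–1776.

[21] J. Wang, M. Kolar, N. Srebro. Distributed multi-task learning with shared representation. arXiv:1603.02185.

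[22] *A stabilized empirical interpolation method.* arXiv:2612.41339.
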